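# A DIRECT PROOF OF THE LOWER BOUND ON THE ERROR IN REGRESSION TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Yatracos (1988) bounded from below the minimax risk for estimating a function $\theta$, an element of a metric space $(\Theta,d)$, that parametrizes the conditional density of a response. His theorem is obtained here, with its constants, from one use of the triangle inequality and one use of $\log u\le u-1$. Neither Fano's lemma nor a reduction to testing is needed. As an application, the $L_r$ lower bounds for $q$-smooth functions are derived without a packing argument.

**1. Introduction.** In a regression type problem one observes $(X_1,Y_1),\dots,(X_n,Y_n)$. Given the design points, the responses are independent and $Y_i$ has density $f(y|X_i,\theta(X_i))$, where $\theta(x)$ may be any parameter of the density. Theorem 1 of Yatracos (1988) bounds the minimax risk in terms of three features of a finite set $\Theta_n\subset\Theta$: its cardinality $m$, its smallest distance $\delta$ and the average Kullback information between its elements. The proof, in the tradition of Khas'minskii (1978) and Birgé (1983), turns the estimator into a test among the elements of $\Theta_n$ and then quotes Fano's lemma, in which most of the work lies.

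Several short proofs of that lemma are known. Gerchinovitz, Ménard and Stoltz (2020) combine the data processing inequality, the joint convexity of the Kullback information and the bound $\log 2$ on the binary entropy. Baraud (2018) computes the Bayes probability of a correct decision and applies Jensen's inequality to a truncation of $u\log u-u+1$; his additive constant is $1-1/m$ in place of $\log 2$. Sharma, Parewa and Kumar (2026) reduce the lemma to three uses of $\log u\le u-1$: for data processing, for the binary entropy and for averaging over the decision regions. Each of these arguments bounds the error of a test, so the passage from estimation to testing must still be added.

We will do without all of these intermediate results. Given an estimator $\hat T_n$, assign to each $\theta\in\Theta_n$ the weight

$$W_\theta=\tfrac m2\,m^{-2d(\hat T_n,\theta)/\delta}.$$

The weights add up to at most $m$, and $\log W_\theta$ is an affine function of the loss. One use of $\log u\le u-1$ therefore bounds the risk itself.

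The principle behind this step is old. The inequality $E_P\log W\le K(P,Q)+E_QW-1$ is the easy half of the variational formula of Donsker and Varadhan (1975), in the form used by Nguyen, Wainwright and Jordan (2010). Birgé (2005) and Massart (2007) use that formula for versions of Fano's lemma. Weights exponential in the loss come from Shannon's (1959) lower bound on the rate distortion function [see Berger (1971)], which is the closest ancestor of the argument. Zhang (2006) gives related bounds on Bayes risks. What is offered here is the choice of weight that makes this principle a complete proof of the theorem in a few lines. The bounds themselves are not new, and no result of these papers is used in the proofs.

**2. Notation. The theorem. Applications.** The design $(X_1,\dots,X_n)$ may be random or fixed. Its law does not depend on $\theta$, and $E$ denotes expectation under this law. Let $P_{x,t}$ be the distribution with density $f(\cdot|x,t)$, and write $P_{\theta(x)}$ for $P_{x,\theta(x)}$. With respect to the product of the design law and the dominating measures of the responses, the sample has density

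$$p_\theta=\prod_{i=1}^n f(Y_i|X_i,\theta(X_i)).$$

Expectation and probability under $p_\theta$ are written $E_\theta$ and $\Pr_\theta$. An estimator takes values in $\Theta$, or in any metric space containing $\Theta$, and its losses are assumed measurable.

DEFINITION. The Kullback information is $K(P,Q)=E_P\log(dP/dQ)$ when $P\ll Q$, and $+\infty$ otherwise. For $\theta,\eta\in\Theta$ put

$$K_n(\theta,\eta)=E\sum_{i=1}^nK\big(P_{\theta(X_i)},P_{\eta(X_i)}\big).$$

When this number is finite, $p_\eta>0$ almost surely under $\theta$. In that case $K_n(\theta,\eta)=E_\theta\log(p_\theta/p_\eta)$, the logarithm of a product being the sum of the logarithms.

THEOREM 1. *Let $\Theta_n\subset\Theta$ have $m$ elements, $2\le m<\infty$, and let $\delta$ be the smallest distance between two of them. For every estimator $\hat T_n$ and every $\eta\in\Theta$,*

$$\frac1m\sum_{\theta\in\Theta_n}E_\theta\,d(\hat T_n,\theta)\ \ge\ \frac\delta2\left[1-\frac{m^{-1}\sum_{\theta\in\Theta_n}K_n(\theta,\eta)+\log2}{\log m}\right].\tag{1}$$

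*In particular* [Yatracos (1988), Theorem 1],

$$\sup_{\theta\in\Theta}E_\theta\,d(\hat T_n,\theta)\ \ge\ \frac\delta2\,E\left[1-\frac{m^{-2}\sum_{(\theta,\eta)\in\Theta_n^2}\sum_{i=1}^nK\big(P_{\theta(X_i)},P_{\eta(X_i)}\big)+\log2}{\log(m-1)}\right],\tag{2}$$

*where the right side is read as $-\infty$ if $m=2$.*

PROOF. We may suppose that the risks and the $K_n(\theta,\eta)$ in (1) are finite. Put $W_\theta=\frac m2\,m^{-2d(\hat T_n,\theta)/\delta}$. By the triangle inequality, at most one $\theta\in\Theta_n$ has $d(\hat T_n,\theta)<\delta/2$. Its weight is at most $m/2$ and every other weight is at most $1/2$, so $\sum_\theta W_\theta\le m$. Since $\log u\le u-1$ and $E_\theta(W_\theta p_\eta/p_\theta)\le E_\eta W_\theta$,

$$\sum_{\theta\in\Theta_n}\big[E_\theta\log W_\theta-K_n(\theta,\eta)\big]=\sum_{\theta\in\Theta_n}E_\theta\log\frac{W_\theta\,p_\eta}{p_\theta}\le\sum_{\theta\in\Theta_n}\big[E_\eta W_\theta-1\big]\le0.\tag{3}$$

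Substituting $\log W_\theta=\log m-\log2-(2/\delta)(\log m)\,d(\hat T_n,\theta)$ gives (1). For (2), average (1) over $\eta\in\Theta_n$ and use $\log(m-1)<\log m$. □

REMARK 1. Display (3) uses only that the $W_\theta$ are positive statistics with sum at most $m$. Any such statistics therefore satisfy

$$\frac1m\sum_{\theta\in\Theta_n}E_\theta\log W_\theta\le\frac1m\sum_{\theta\in\Theta_n}K_n(\theta,\eta).\tag{4}$$

We turn to smooth functions. Here Yatracos needs a second outside result, a theorem of Birgé (1983) that extracts a large, well separated subset from a cube of functions. It is known that such an extraction can be avoided [Assouad (1983), Duchi and Wainwright (2013)]. With (4) this is immediate, because the sum of the weights over the whole cube factorizes.

Let $q=p+\alpha$, with $p\ge0$ an integer and $0<\alpha\le1$. Let $L>0$, and let $J$ be a nondegenerate interval of parameter values. From now on $\Theta$ is the set of $p$ times differentiable functions $\theta:[0,1]^D\to J$ whose partial derivatives $g$ of order $p$ satisfy $|g(x)-g(x')|\le L|x-x'|^\alpha$. Assume that there are $t_0\in J$, a sign $\sigma=\pm1$ and positive constants $\tau,C,\kappa$ such that

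$$t_0+\sigma u\in J\quad\text{and}\quad K(P_{x,t_0+\sigma u},P_{x,t_0})\le Cu^\kappa\qquad\text{for all }x\text{ and }0\le u\le\tau.\tag{5}$$

This is implied by the two-sided condition $K(P_{x,t},P_{x,s})\le C|t-s|^\kappa$ of Yatracos.

We use the customary cube of bumps [Kolmogorov and Tihomirov (1959)]. Fix an infinitely differentiable $\phi:R^D\to[0,1]$ with compact support in $(0,1)^D$ and with $c_0=\int\phi>0$. Let

$$k=\lceil n^{1/(\kappa q+D)}\rceil,\qquad N=k^D.$$

Divide $[0,1]^D$ into cubes $I_1,\dots,I_N$ of side $1/k$, with lower corners $z_j$. For $a>0$ put $\phi_j(x)=ak^{-q}\phi(k(x-z_j))$. Let $\Theta_n$ consist of the $m=2^N$ functions

$$t_0+\sigma\sum_{j=1}^N\gamma_j\phi_j,\qquad\gamma_j\in\{0,1\}.$$

Each of them has the form $t_0+\sigma ak^{-q}\psi(kx)$, where $\psi$ is a sum of translates of $\phi$ with disjoint supports. The derivatives of $\psi$ of orders $p$ and $p+1$ are bounded independently of $k$ and of the $\gamma_j$. Hence those of order $p$ have increments at most $B\min(1,|x-x'|)\le B|x-x'|^\alpha$, for a constant $B$. After rescaling the constant becomes $aBk^{p+\alpha-q}=aB$. Thus $\Theta_n\subset\Theta$ whenever $a\le\min(\tau,L/B)$, which we assume.

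COROLLARY 1. *Under* (5) *there is $C^*>0$ such that, for all $n\ge1$, all $1\le r<\infty$ and every estimator $\hat T_n$ with values in $L_r$,*

$$\sup_{\theta\in\Theta}E_\theta\|\hat T_n-\theta\|_r\ge C^*n^{-q/(\kappa q+D)}.$$

PROOF. Take for $\eta$ the constant function $t_0$. By (5) and $n\le k^{\kappa q+D}$,

$$K_n(\theta,\eta)\le nC(ak^{-q})^\kappa\le Ca^\kappa N,\qquad\theta\in\Theta_n.\tag{6}$$

Let $h=\|\phi_j\|_1=ac_0k^{-q}/N$. Let $u_j$ and $v_j$ be the $L_1(I_j)$ distances from $\hat T_n$ to $t_0$ and to $t_0+\sigma\phi_j$. Since $u_j+v_j\ge h$, one of them is at least $h/2$, and so

$$\sum_{\theta\in\Theta_n}4^{-\|\hat T_n-\theta\|_1/h}=\prod_{j=1}^N\big(4^{-u_j/h}+4^{-v_j/h}\big)\le(3/2)^N.$$

Therefore the weights

$$W_\theta=(4/3)^N\,4^{-\|\hat T_n-\theta\|_1/h}\tag{7}$$

add up to at most $2^N=m$. Choose $a$ so small that $Ca^\kappa\le1/10$. Then (4) and (6) give

$$\frac1m\sum_{\theta\in\Theta_n}E_\theta\|\hat T_n-\theta\|_1\ge Nh\,\frac{\log(4/3)-1/10}{\log4}\ge\frac{Nh}8.$$

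Finally, $\|\cdot\|_r\ge\|\cdot\|_1$ on $[0,1]^D$, and $k\le2n^{1/(\kappa q+D)}$ yields

$$Nh/8\ge2^{-q-3}ac_0\,n^{-q/(\kappa q+D)}.\tag{8}$$

So we may take $C^*=2^{-q-3}ac_0$. □

EXAMPLE 1. For normal responses with mean $\theta(x)$ and variance $v>0$, the information in (5) equals $u^2/(2v)$. For Bernoulli responses with $0<t_0<1$, it is at most $u^2/[t_0(1-t_0)]$. In both cases $\kappa=2$, and the bound has order $n^{-q/(2q+D)}$.

EXAMPLE 2. Let $t_0$ be interior to $J$. If $P_t$ has density $e^{t-y}$ on $y\ge t$, then $K(P_{t_0+u},P_{t_0})=u$ for $u\ge0$. If $P_t$ is uniform on $(0,t)$, then $K(P_{t_0-u},P_{t_0})=\log[t_0/(t_0-u)]\le2u/t_0$ for $0\le u\le t_0/2$. Thus (5) holds with $\kappa=1$, and we obtain the order $n^{-q/(q+D)}$ stated in Example 2 of Yatracos (1988). In both families the information with the arguments reversed is infinite for $u>0$, so the two-sided condition invoked there fails. Comparing with a single $\eta$, a standard device [see Tsybakov (2009), Chapter 2], removes this difficulty.

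REMARK 2. The lower bound in probability in Remark 3 of Yatracos (1988) also follows from (4). Take $W_\theta$ from (7), and let $A_\theta$ be the event $\|\hat T_n-\theta\|_1\le Nh/8$. On $A_\theta$ we have $W_\theta\ge(4/3)^N4^{-N/8}\ge e^{N/10}$. The weights $(1+W_\theta)/2$ add up to at most $m$, and their logarithms are at least $(N/10)1_{A_\theta}-\log2$. By (4) and (6),

$$\frac1m\sum_{\theta\in\Theta_n}\Pr\nolimits_\theta(A_\theta)\le10\,Ca^\kappa+\frac{10\log2}N.$$

Put $c=2^{-q-3}ac_0$ and use (8). Letting first $n\to\infty$ and then $a\to0$, we obtain

$$\lim_{c\to0}\ \liminf_{n\to\infty}\ \inf_{\hat T_n}\ \sup_{\theta\in\Theta}\ \Pr\nolimits_\theta\Big[\|\hat T_n-\theta\|_r>c\,n^{-q/(\kappa q+D)}\Big]=1.$$
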